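# Learning Multiclass Predictors with Few Attributes: A Fourth-Root Law for the Precision Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

When a learner may read only $k$ attributes of each training example, some excess risk can remain however many examples it draws. We determine this *precision limit* for the multiclass hinge loss. With $r+1$ classes, weight matrices of bounded spectral norm and dimension at least of order $k^2\log k$, it equals
$$\min\{r^{1/4}/k,\ k^{-2/3}\}$$
up to logarithmic factors. The upper bound is attained by a proper learner that reads random attributes. The lower bound holds for adaptive and improper learners. Both rest on a nearly sharp estimate of how well polynomials approximate the largest coordinate of a vector in the Euclidean ball. We also show that the exponent of $k$ depends on the regularizer. It is $1$ under a Frobenius constraint, and it approaches $1/2$ under a per-class constraint with polynomially many classes.

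## 1. Introduction

Linear score functions trained with the hinge loss of Crammer and Singer (2001) are a basic tool for multiclass classification. Let $(x,y)$ have an unknown distribution $\mathcal D$, where $x$ lies in the Euclidean unit ball $\mathbb B^d$ and $y\in\{0,1,\dots,r\}$. The loss of a score vector $s\in\mathbb R^{r+1}$ and the risk of a predictor $h:\mathbb B^d\to\mathbb R^{r+1}$ are
$$\ell(s,y)=\max\Big\{0,\ \max_{j\ne y}(1+s_j-s_y)\Big\},\qquad L_{\mathcal D}(h)=\mathbb E\,\ell(h(x),y).$$
The learner competes with the maps $x\mapsto Wx$ with $\|W\|\le2$. Common choices of norm include the Frobenius norm $\|\cdot\|_{\rm F}$, the spectral norm $\|\cdot\|_{\rm op}$ and the largest Euclidean row norm $\|\cdot\|_{\rm row}$ (Lei et al., 2019).

Complete training examples are often unavailable. Each attribute may be a separate medical test, for instance, and a patient will take only a few. In the *limited attribute observation* model, the learner sees the labels of $n$ independent examples and reads at most $k<d$ attributes of each. It may choose these adaptively and at random. Test examples are complete. The precision limit is
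$$\varepsilon^*(k,r,d)=\inf_{n}\ \inf_{\text{learners}}\ \sup_{\mathcal D}\Big\{\mathbb E\,L_{\mathcal D}(\hat h)-\min_{\|W\|\le2}L_{\mathcal D}(W)\Big\},$$
where the output $\hat h$ may be any predictor. A subscript on $\varepsilon^*$ indicates the norm.

For the squared loss, two attributes per example suffice to reach any accuracy (Cesa-Bianchi et al., 2011; Hazan and Koren, 2012). Bullins, Hazan and Koren (2016) showed that the absolute loss and the binary hinge loss have positive precision limits. They also gave a general algorithm for a single score, with limiting error of order $k^{-1/2}$. They left open the true order of the limit and its behavior for other losses.

With several classes, the loss depends on which of many partly observed scores is largest. Approximating the loss as a generic Lipschitz function gives a bound of order $r/k$ (Newman and Shapiro, 1964), which says nothing once $r\ge k$.

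We determine the joint dependence on $k$ and $r$.

- We reduce the precision limit, from above and below, to uniform approximation by sums of functions of $k$ attributes (Propositions 2.1 and 2.2).
- We show that degree-$k$ polynomials approximate $\max\{0,v_1,\dots,v_r\}$ on $\mathbb B^r$ with optimal error $\tilde\Theta(\min\{r^{1/4}/k,k^{-2/3}\})$ (Theorem 2.3).
- We prove that the same expression is the precision limit under the spectral norm (Theorem 2.4).
- We find the exponents for the other two norms. The Frobenius limit is $\tilde\Theta(1/k)$ for every $r$. The row-norm limit lies between $k^{-1/2-\delta}$ and $\tilde O(k^{-1/2})$ when $r$ is a large enough polynomial in $k$ (Theorems 3.1 and 3.2).

Throughout, $c$ and $C$ are positive absolute constants that may change between appearances. A tilde hides powers of $\log k$. We write
$$R=\min\{r,k^{4/3}\},\qquad \Lambda=\min\{r,\log(3k)\},\qquad G(v)=\max\{0,\max_j v_j\}.$$

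### 1.1 Related works

**Limited attribute observation.** The model goes back to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2011), Hazan and Koren (2012), and Kukliansky and Shamir (2015) study its sample complexity for least squares. Hazan and Koren also treat support vector regression, with an attribute budget that holds only in expectation. The closest work to ours is Bullins et al. (2016), whose bounds concern a single score. *Learning with Erasures* (2027) studies halfspaces when coordinates are erased independently. Complete examples then occur with positive probability, so the question there is the number of samples.

**Approximate degree.** Our exponents have Boolean counterparts. Sherstov (2018) showed that surjectivity of a list of $N$ items from a range of size $r$ has approximate degree $O(\sqrt N\,r^{1/4})$. Bun, Kothari and Thaler (2018) proved a nearly matching bound $\tilde\Omega(N^{3/4})$ for surjectivity, together with lower bounds for distinctness problems that Mande, Thaler and Zhu (2020) later improved. Those results concern Boolean functions of integer frequencies. We work with real vectors, and obtain both sides of Theorem 2.3 from growth estimates in complex space.

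We borrow several tools from this literature:

- approximate inclusion–exclusion (Linial and Nisan, 1990);
- the use of Markov's inequality for the OR function (Nisan and Szegedy, 1994);
- products of dual witnesses (Shi and Zhu, 2009; Sherstov, 2013);
- the duality between approximation and bounded indistinguishability (Bogdanov et al., 2016).

One-sided moment matching of the kind in Lemma A.5 was used for learning lower bounds by Dagan and Feldman (2020). Our row-norm lower bound is a reduction to a theorem of Sherstov (2022).

## 2. Precision Limit for the Spectral Norm

### 2.1 Local approximation and risk estimation

Call a function on $\mathbb B^d$ *$k$-local* if it is a finite sum of measurable functions, each depending on at most $k$ coordinates. Every polynomial of degree at most $k$ is $k$-local.

A $k$-local function $q$ can be estimated without bias from $k$ attributes. Let $x^T$ be $x$ with its coordinates outside $T$ set to zero, and define
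$$q_S(x)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}q(x^T).$$
Draw a uniformly random set $I\subseteq[d]$ of size $k$, and put
$$\hat q(x,I)=\sum_{S\subseteq I}\frac{q_S(x)}{\pi_S},\qquad \pi_S=\mathbb P(S\subseteq I)=\binom{k}{|S|}\Big/\binom{d}{|S|}.\tag{1}$$
This is a sum of $U$-statistics of orders $0,\dots,k$ with inverse probability weights (Hoeffding, 1948; Horvitz and Thompson, 1952). Algorithm 1 applies it to local approximations of the loss.

> **Algorithm 1: Risk minimization from $k$ attributes**
>
> **Input:** $n$ examples, and a $k$-local function $q^{W,y}$ for each $\|W\|\le2$ and each label $y$.
>
> 1. For each example $x_i$, read an independent uniformly random set $I_i$ of $k$ attributes.
> 2. Form a smallest $(1/n)$-net of $\{W:\|W\|\le2\}$.
> 3. Return the $W$ in the net that minimizes $\sum_{i=1}^n\hat q^{W,y_i}(x_i,I_i)$.

The next two propositions hold for each of the three norms.

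**Proposition 2.1 (Approximation gives a learner).** *Suppose that $|q^{W,y}(x)-\ell(Wx,y)|\le\Delta\le5$ for all $\|W\|\le2$, all $y$ and all $x\in\mathbb B^d$. Then the expected excess risk of Algorithm 1 is at most*
$$2\Delta+C(3d)^k\sqrt{rd\log(5n)/n}.$$
*In particular, $\varepsilon^*(k,r,d)\le2\Delta$.*

The condition $\Delta\le5$ costs nothing, because $q^{W,y}=0$ satisfies it.

**Proposition 2.2 (Inapproximability rules out every learner).** *Let $X\subset\mathbb B^{d-1}$ be finite, and let $A\in\mathbb R^{r\times(d-1)}$ satisfy $\|A\|\le1$. If every $k$-local $q$ has $\max_{x\in X}|q(x)-G(Ax)|\ge\delta>0$, then $\varepsilon^*(k,r,d)\ge\delta/4$.*

### 2.2 Optimal polynomial approximation of the maximum

These propositions lead us to the quantity
$$E_k(r)=\inf_{\deg p\le k}\ \sup_{v\in\mathbb B^r}|p(v)-G(v)|,$$
where $p$ ranges over real polynomials and $\deg$ is total degree.

**Theorem 2.3 (Approximation of the maximum).** *For all integers $k,r\ge1$,*
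$$\frac{c}{\log^2(2R)}\cdot\frac{R^{1/4}}{k}\ \le\ E_k(r)\ \le\ C\Lambda^{3/2}\cdot\frac{R^{1/4}}{k}.$$

The fourth root comes from taking two square roots. Deciding whether some coordinate exceeds a threshold is an OR of $r$ events, and approximate inclusion–exclusion needs only about $\sqrt r$ of them at a time. Resolving one coordinate to accuracy $\varepsilon$ takes frequencies of size $1/\varepsilon$. A frequency vector with $\sqrt r$ entries of that size has Euclidean length $r^{1/4}/\varepsilon$, and this length governs the degree on the ball. At most $\varepsilon^{-2}$ coordinates can exceed $\varepsilon$, so the degree stops growing at about $\varepsilon^{-3/2}$.

The lower bound reverses this reasoning. We evaluate an approximating polynomial under products of two distributions with matching moments. Cauchy's estimate shows that interactions among more than $\sqrt R/3$ coordinates are negligible. The remaining interactions have too low a degree to compute an OR.

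### 2.3 Matching bounds on the precision limit

**Theorem 2.4 (Spectral norm).** *For all $k,r\ge1$ and $d>k$,*
$$\varepsilon^*_{\rm op}(k,r,d)\le C\Lambda^{3/2}\min\{r^{1/4}/k,\ k^{-2/3}\}.$$
*If $d\ge Ck^2\log(3k)$, then also*
$$\varepsilon^*_{\rm op}(k,r,d)\ge c\Lambda^{-5/2}\min\{r^{1/4}/k,\ k^{-2/3}\}.$$

Thus $\min\{r^{1/4}/\varepsilon,\ \varepsilon^{-3/2}\}$ attributes per example are necessary and sufficient, up to logarithmic factors, to reach excess risk $\varepsilon$ in every dimension. For bounded $r$, the two bounds agree up to constants.

The lower bound needs a step beyond Theorem 2.3. If $A$ were the identity, a single attribute would reveal a whole score, and local functions would be much stronger than polynomials. We therefore spread each score over many binary attributes with a random sign matrix. On binary attributes, $k$-local functions are exactly the polynomials of degree at most $k$.

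## 3. Precision Limits for Other Regularizers

Since $\|W\|_{\rm row}\le\|W\|_{\rm op}\le\|W\|_{\rm F}$, the Frobenius ball is the smallest of the three comparison classes and the row-norm ball is the largest.

### 3.1 Frobenius norm

Under a Frobenius constraint, the $j$th longest row has length $O(j^{-1/2})$. This decay offsets the square-root cost of the OR, and the number of classes enters only through logarithms.

**Theorem 3.1 (Frobenius norm).** *For all $k,r\ge1$ and $d>k$, we have $\varepsilon^*_{\rm F}(k,r,d)\le C\Lambda^3/k$. If $d\ge Ck^2\log(3k)$, then $\varepsilon^*_{\rm F}(k,r,d)\ge c/k$.*

### 3.2 Row norm

Under a per-class constraint, many classes can put large weight on the same attribute. The loss can then encode any DNF formula of bounded width. As a result, estimating each score to accuracy about $k^{-1/2}$ is essentially optimal.

**Theorem 3.2 (Row norm).** *For all $k,r\ge1$ and $d>k$,*
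$$\varepsilon^*_{\rm row}(k,r,d)\le C\sqrt{\log(2rk)/k}.$$
*For every $\delta\in(0,1/2]$ there are $c_\delta,C_\delta>0$ such that, whenever $r\ge(2k)^{C_\delta}$ and $d\ge C_\delta k^2$,*
$$\varepsilon^*_{\rm row}(k,r,d)\ge c_\delta k^{-1/2-\delta}.$$

## 4. Discussion

The three regularizers give the exponents $1$, $2/3$ and $1/2$. The first two rates are tight up to logarithmic factors, and the third up to an arbitrarily small power of $k$.

Several questions remain. Our learner uses $d^{O(k)}$ examples and searches a net, so we make no claim about optimal sample size or running time. Our lower bounds assume a dimension of roughly $k^2$ or more, and we have not determined the row-norm limit for every $r$. Finally, the Schatten $p$-norms interpolate between Theorems 3.1 and 2.4. Rescaling our hard matrix gives a lower bound $\tilde\Omega(R^{1/4-1/p}/k)$, so the number of classes matters polynomially for $p>4$. It does not for $p\le2$, and we do not know where the transition lies.

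## A. Technical proofs

Unmarked vector norms are Euclidean, and $T_D$ is the Chebyshev polynomial of degree $D$. We write $\operatorname{sinc}z=(\sin z)/z$, which satisfies $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}$. The function $G$ is positively homogeneous and $1$-Lipschitz for $\|\cdot\|_\infty$. The loss is $2$-Lipschitz in $s$ for $\|\cdot\|_\infty$, and lies in $[0,5]$ when $\|s\|_\infty\le2$.

### A.1 Cited results

For (S1) and (S2), see DeVore and Lorentz (1993, Chapter 4). For (S3) and (S4), see Vershynin (2018, Chapter 2 and Theorem 4.4.5).

**(S1)** (*Markov*) If a polynomial $f$ of degree at most $D$ maps $[0,1]$ into an interval of length $B$, then $|f'(0)|\le BD^2$.

**(S2)** (*Bernstein*) If a polynomial $f$ of degree at most $D$ has $|f|\le B$ on $[-1,1]$, then $|f(i\tau)|\le B(\tau+\sqrt{1+\tau^2})^D\le Be^{D\tau}$ for all $\tau\ge0$.

**(S3)** (*Hoeffding*) Let $Y$ be a sum of independent centered variables lying in intervals of lengths $2a_i$, with $\sum_i a_i^2\le V$. Then $\mathbb P(|Y|>t)\le2e^{-t^2/(2V)}$. For any $N$ such sums, $\mathbb E\max_j|Y_j|\le\sqrt{2V\log(2N)}$.

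**(S4)** (*Random sign matrices*) There is an absolute constant $C_0\ge1$ such that an $N_1\times N_2$ matrix of independent uniform signs, with $N_1\le N_2$, has spectral norm at most $C_0\sqrt{N_2}$ with probability at least $1-2e^{-N_2}$.

**(S5)** (*Sherstov, 2022*) For every $\delta>0$ there are constants $w$ and $c_\delta>0$ with the following property. For all large $N$, some function $f:\{0,1\}^N\to\{0,1\}$ is computed by a DNF formula of width at most $w$, and every real polynomial within $1/3$ of $f$ on $\{0,1\}^N$ has degree at least $c_\delta N^{1-\delta}$.

Only Theorem 3.2 uses (S5).

### A.2 Useful lemmas

**Lemma A.1 (Smoothing the maximum).** *Let $a\ge1$ and $m\ge2$ be integers with $4^{m-1}\ge\min\{r,a^2\}$. There are entire functions $u_t$, $t\in[0,1]$, jointly continuous in $(t,z)$ and mapping $\mathbb R$ into $[0,1]$, such that*
$$|u_t(z)|\le\min\{2,\ a^2|z|^2/3\}\,e^{3ma|\operatorname{Im}z|}\qquad(z\in\mathbb C),\tag{2}$$
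$$\Big|\int_0^1\Big[1-\prod_{j=1}^r(1-u_t(v_j))\Big]dt-G(v)\Big|\le\frac4a\qquad(v\in\mathbb B^r).\tag{3}$$

*Proof.* Let $Z$ have the Jackson-type density $\kappa\operatorname{sinc}^{2m}$. On $|z|\le m^{-1/2}$ we have $\operatorname{sinc}^{2m}z\ge1-mz^2/3\ge2/3$, so $\kappa\le m$. Hence $\mathbb P(|Z|>z)\le2mz^{1-2m}/(2m-1)$, and integration gives
$$\mathbb E(|Z|-2)_+\le4^{1-m},\qquad \mathbb E|Z|\le3.$$
The distribution function $\Phi$ of $Z$ extends to an entire function. Integrating its derivative vertically from the real axis gives
$$|\Phi(z)|\le1+m\int_0^{|\operatorname{Im}z|}e^{2ms}\,ds\le e^{2m|\operatorname{Im}z|}.$$

Let $g=1-\operatorname{sinc}^2$, which maps $\mathbb R$ into $[0,1]$. We have $g(z)=\mathbb E[1-\cos(\omega z)]$, where $\omega$ is the sum of two independent uniform variables on $[-1,1]$. Since $\mathbb E\omega^2=2/3$ and $|1-\cos z|\le\min\{2,|z|^2/2\}e^{|\operatorname{Im}z|}$,
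$$|g(z)|\le\min\{2,|z|^2/3\}\,e^{2|\operatorname{Im}z|}.$$
Set $u_t(z)=g(az)\,\Phi(a(z-t))$. Then (2) holds because $2m+2\le3m$.

Take independent copies $Z_j$ of $Z$ and independent $B_j\sim\operatorname{Ber}(g(av_j))$. By the symmetry of $Z$, we have $u_t(v_j)=\mathbb P(B_j(v_j+Z_j/a)>t)$. The integral in (3) therefore equals
$$H=\mathbb E\min\Big\{1,\ \max\big\{0,\ \max_jB_j(v_j+Z_j/a)\big\}\Big\}.$$
Since $\sum_jg(av_j)\le\min\{r,a^2\}\le4^{m-1}$,
$$H\le G(v)+\frac1a\Big(2+\sum_jg(av_j)\,\mathbb E(|Z|-2)_+\Big)\le G(v)+\frac3a.$$
If $G(v)=0$, then $H\ge G(v)$. If $G(v)=v_j>0$, keeping only coordinate $j$ gives
$$H\ge g(av_j)v_j-3/a\ge v_j-4/a,$$
where we used $z\operatorname{sinc}^2z\le1$. ∎

**Lemma A.2 (Approximate inclusion–exclusion).** *Let $J$ be a finite set, $M\ge1$ an integer, $\eta\in(0,1)$ and $D=\min\{M,\lceil\sqrt M\log(2/\eta)\rceil\}$. There is a real multilinear polynomial $Q$ in the variables indexed by $J$ with the following properties.*

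*(a) For $u\in[0,1]^J$, the error $|Q(u)-\prod_j(1-u_j)|$ is at most $\eta$ if $|J|\le M$, and at most $\eta+2^{-M}$ if $\sum_ju_j\le M/20$.*

*(b) If $z\in\mathbb C^J$ and $|z_j|\le\beta_je^{\tau_j}$ with $\beta_j,\tau_j\ge0$, then*
$$|Q(z)|\le\Big(1+2\sum_j\beta_j\Big)^D\exp\Big(\max_{|S|\le D}\sum_{j\in S}\tau_j\Big).$$

*Proof.* We first choose a univariate polynomial $f$ of degree $D$ with $f(0)=1$ and $|f(i)|\le\eta$ for $i=1,\dots,M$. If $D=M$, take $f(z)=\prod_{i=1}^M(1-z/i)$. Otherwise $M\ge2$, and we take
$$f(z)=T_D\Big(\frac{M+1-2z}{M-1}\Big)\Big/\,T_D\Big(\frac{M+1}{M-1}\Big).$$
Here the denominator is at least $\frac12\big(\frac{\sqrt M+1}{\sqrt M-1}\big)^D\ge\frac12e^{2D/\sqrt M}\ge1/\eta$.

Write $f(z)=\sum_{l\le D}c_l\binom zl$. The coefficient $c_l$ is the $l$th forward difference of $f$ at $0$. Since $D\le M$, we have $|c_l|\le2^l$, and hence $|f(i)|\le3^i$ for all integers $i\ge0$. Define
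$$Q(z)=\sum_{S\subseteq J,\ |S|\le D}c_{|S|}\prod_{j\in S}z_j.$$
Part (b) follows from $\sum_{|S|=l}\prod_{j\in S}\beta_j\le(\sum_j\beta_j)^l$.

For (a), let $Y$ be a sum of independent $\operatorname{Ber}(u_j)$ variables. Then $Q(u)=\mathbb Ef(Y)$ and $\prod_j(1-u_j)=\mathbb P(Y=0)$. The error is thus at most $\eta+\sum_{i>M}3^i\,\mathbb P(Y=i)$. The sum vanishes if $|J|\le M$. If $\sum_ju_j\le M/20$, then $\mathbb P(Y=i)\le(M/20)^i/i!\le(e/20)^i$ for $i>M$. As $3e/20<1/2$, the sum is at most $2^{-M}$. ∎

**Lemma A.3 (Slow growth gives low degree).** *Let $F$ be entire on $\mathbb C^N$ and real on $\mathbb R^N$. Suppose that $|F(\zeta x)|\le e^{k/4}$ for all $x\in\mathbb B^N$ and all complex $|\zeta|\le2$. Then the degree-$k$ Taylor polynomial of $F$ at $0$ is within $1/k$ of $F$ on $\mathbb B^N$.*

*Proof.* Apply Cauchy's estimate to $\zeta\mapsto F(\zeta x)$. The homogeneous term of degree $l$ has modulus at most $2^{-l}e^{k/4}$ at $x$. The terms with $l>k$ sum to at most $2^{-k}e^{k/4}\le1/k$. ∎

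**Lemma A.4 (Low degree gives slow growth).** *Suppose that $\deg p\le k$ and $|p-G|\le\varepsilon$ on $\mathbb B^r$. For $x,y\in\mathbb R^r$ with $\|x\|\le1/2$,*
$$|p(x+iy)|\le(\varepsilon+G(x)+1/k)\,e^{6k\|y\|}.$$

*Proof.* We may assume $y\ne0$. Define the univariate polynomials
$$\varphi(z)=p\Big(x+\frac{z\,y}{2\|y\|}\Big),\qquad \chi(z)=\frac{T_{2k+1}(z)}{(2k+1)z}.$$
On $[-1,1]$ we have $|\varphi(z)|\le\varepsilon+G(x)+|z|/2$ and $|\chi(z)|\le\min\{1,1/((2k+1)|z|)\}$. So $\varphi\chi$ has degree at most $3k$ and is bounded there by $\varepsilon+G(x)+1/k$.

For $\tau>0$, we have $|T_{2k+1}(i\tau)|=\sinh((2k+1)\operatorname{arsinh}\tau)\ge(2k+1)\tau$, so $|\chi(i\tau)|\ge1$. Now apply (S2) to $\varphi\chi$ with $\tau=2\|y\|$. ∎

**Lemma A.5 (One-sided moment matching).** *Let $\rho>0$, let $N\ge1$ be an integer and let $\delta=\rho/(2N^2)$. There are finitely supported probability measures $\nu_0$ on $[-\rho,0]$ and $\nu_1$ on $[-\rho,0]\cup\{\delta\}$ that have equal moments up to order $N$ and satisfy $\nu_1(\{\delta\})\ge1/2$.*

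*Proof.* Let $z_i=\cos(i\pi/N)$ for $0\le i\le N$, and let $z_*=1+N^{-2}$. Lagrange interpolation gives weights $\lambda_i$ with $f(z_*)=\sum_i\lambda_if(z_i)$ whenever $\deg f\le N$. The sign of $\lambda_i$ is $(-1)^i=T_N(z_i)$. Therefore
$$\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|=T_N(z_*)\le\cosh\sqrt2<3.$$
Put $Z=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-\le2$. Let $\nu_0$ give mass $\lambda_i^+/Z$ to $z_i$. Let $\nu_1$ give mass $\lambda_i^-/Z$ to $z_i$ and mass $1/Z$ to $z_*$. Push both forward by $z\mapsto\rho(z-1)/2$. ∎

### A.3 Proof of Proposition 2.1

Let $q=q^{W,y}$, so that $|q|\le10$ on $\mathbb B^d$. Möbius inversion gives $q=\sum_{S\subseteq[d]}q_S$. If $|S|>k$, then every summand in the local representation of $q$ ignores some coordinate of $S$, and so $q_S=0$. It follows that (1) is unbiased.

Each $x^T$ lies in $\mathbb B^d$, so $|q_S|\le10\cdot2^{|S|}$ and
$$|\hat q|\le10\sum_{l\le k}2^l\binom dl\le10(3d)^k.$$
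The net has at most $(5n)^{(r+1)d}$ points. By (S3), the expected largest deviation of the empirical averages from their means, over the net, is at most $C(3d)^k\sqrt{rd\log(5n)/n}$. Each mean is within $\Delta$ of $L_{\mathcal D}(W)$.

All three norms dominate $\|\cdot\|_{\rm row}$, so moving to the net changes the risk by at most $2/n$. Comparing the output with the net point nearest to a risk minimizer proves the claim. ∎

### A.4 Proof of Proposition 2.2

Write $G_A(x)=G(Ax)\in[0,1]$. By finite-dimensional duality, there is a signed measure $\mu$ on $X$ with $\sum_x|\mu(x)|=1$ that annihilates all $k$-local functions and has $\int G_A\,d\mu\ge\delta$. Let $P_\pm=2\mu^\pm$ and $\bar P=(P_++P_-)/2$. Then $P_+$ and $P_-$ are probability measures with the same marginals on every $k$ coordinates, and
$$\mathbb E_{P_-}G_A\le\mathbb E_{\bar P}G_A-\delta.$$

If $G_A(x)>0$, let $j(x)\in\{1,\dots,r\}$ maximize $(Ax)_j$. Otherwise let $j(x)=0$. Define $\mathcal D_\pm$ by tossing a fair coin:

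- on heads, draw $x\sim P_\pm$ and assign the label $0$;
- on tails, draw $x\sim\bar P$ and assign the label $j(x)$.

In both cases, the attribute vector is $(1,x)/\sqrt2\in\mathbb B^d$.

Fix the learner's internal randomness. The event that it sees a given transcript is a product, over examples, of events that specify a label and at most $k$ attribute values. Each factor has the same probability under $\mathcal D_+$ and $\mathcal D_-$. Hence $\hat h$ has the same law in both cases.

Let $\alpha=\bar P(G_A>0)$. For every score vector $s$ and every $j\ne0$, we have $\ell(s,0)+\ell(s,j)\ge2$. So every predictor $h$ satisfies
$$L_{\mathcal D_+}(h)+L_{\mathcal D_-}(h)\ge2\alpha.\tag{4}$$

For $t\in\{0,1\}$, the block-diagonal matrix $W_t=\sqrt2\operatorname{diag}(1,tA)$ has norm at most $2$ and gives the scores $(1,tAx)$. Its loss is $tG_A(x)$ for the label $0$, and $2-tG_A(x)$ for the label $j(x)$ when $j(x)\ne0$. Thus
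$$L_{\mathcal D_\pm}(W_t)=\alpha+\frac t2\big(\mathbb E_{P_\pm}G_A-\mathbb E_{\bar P}G_A\big).$$
In particular, $L_{\mathcal D_+}(W_0)+L_{\mathcal D_-}(W_1)\le2\alpha-\delta/2$. By (4), the learner's two expected excess risks sum to at least $\delta/2$. ∎

### A.5 Proof of Theorem 2.3

**Upper bound.** Let $a=\lfloor c_1k/(\Lambda^{3/2}R^{1/4})\rfloor$, where $c_1\in(0,1)$ is a small absolute constant. If $a=0$, the zero polynomial suffices. Otherwise, take the functions $u_t$ of Lemma A.1 with the least admissible $m$. Take $Q$ from Lemma A.2 with $J=[r]$, $M=\min\{r,7a^2\}$ and $\eta=1/(2a)$. These choices give
$$m\le C\Lambda,\qquad D\le C\Lambda\sqrt M,\qquad M\le7R.$$
For the last inequality, either $R=r$, or $R=k^{4/3}$ and $a\le k^{2/3}$.

Define the entire function
$$F(v)=\int_0^1\big[1-Q(u_t(v_1),\dots,u_t(v_r))\big]\,dt.$$
For $v\in\mathbb B^r$, inequality (2) gives $\sum_ju_t(v_j)\le a^2/3\le7a^2/20$. So one of the two cases of Lemma A.2(a) applies, and (3) yields
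$$|F(v)-G(v)|\le4/a+\eta+2^{-7a^2}\le6/a.$$

Now let $|\zeta|\le2$. By (2), $|u_t(\zeta v_j)|\le\beta_je^{6ma|v_j|}$ with $\beta_j=\min\{2,4a^2v_j^2/3\}$, and $\sum_j\beta_j\le2M$. Cauchy–Schwarz gives $\sum_{j\in S}|v_j|\le\sqrt D$ whenever $|S|\le D$. By Lemma A.2(b),
$$|F(\zeta v)|\le1+(1+4M)^De^{6ma\sqrt D}\le e^{Cma\sqrt D}.$$
The last step uses $\log(1+4M)\le Cm$ and $\sqrt D\le\sqrt M\le3a$.

The exponent is at most $C\Lambda^{3/2}R^{1/4}a$, which is at most $k/4$ when $c_1$ is small enough. Lemma A.3 now gives $E_k(r)\le6/a+1/k\le C\Lambda^{3/2}R^{1/4}/k$.

**Lower bound.** Setting coordinates to zero shows that $E_k(r)\ge E_k(\lfloor R\rfloor)$. We may therefore assume that $r=R\le k^{4/3}$. Put
$$\rho=\frac{R^{1/4}}{10k},\qquad N=\lceil\log_2R\rceil+18,\qquad\delta=\frac{\rho}{2N^2},\qquad D=\lfloor\sqrt R/3\rfloor.$$
Then $\rho\sqrt R\le1/10$ and $1/k\le10\rho$. Suppose that $\deg p\le k$ and $|p-G|\le\delta/20$ on $\mathbb B^R$. It suffices to derive a contradiction.

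*Step 1: a function on the Boolean cube.* Take $\nu_0,\nu_1$ from Lemma A.5. For $b\in\{0,1\}^R$, let
$$P(b)=\int p\;d(\nu_{b_1}\otimes\cdots\otimes\nu_{b_R}).$$
These product measures are supported in $\mathbb B^R$. On their supports, $G=\delta$ if some coordinate equals $\delta$, and $G=0$ otherwise. Hence
$$P(0)\le\frac\delta{20},\qquad P(e_j)\ge\frac\delta2-\frac\delta{20},\qquad-\frac\delta{20}\le P(b)\le\delta+\frac\delta{20}.\tag{5}$$
Writing $\psi=\nu_1-\nu_0$ and expanding $\nu_{b_j}=\nu_0+b_j\psi$, we obtain
$$P(b)=\sum_{S\subseteq[R]}c_S\prod_{j\in S}b_j,\qquad c_S=\int p\;d\psi^{\otimes S}\,d\nu_0^{\otimes S^c}.$$

*Step 2: high-order coefficients are small.* Let $|S|=s>D$, so that $R^{1/4}\le\sqrt{3s}$. Fix the coordinates outside $S$ in $[-\rho,0]$. Let those in $S$ range over the complex disc of radius $4\rho$. Each resulting point $x+iy$ satisfies
$$\|x\|\le4\rho\sqrt R\le\tfrac12,\qquad G(x)\le4\rho,\qquad\|y\|\le4\rho\sqrt s.$$
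By Lemma A.4, on this polydisc
$$|p|\le15\rho\exp(2.4R^{1/4}\sqrt s)\le15\rho e^{5s}.$$
By Cauchy's estimate, the coefficient of the monomial $\prod_{j\in S}z_j^{l_j}$ has modulus at most $15\rho e^{5s}\prod_{j\in S}(4\rho)^{-l_j}$.

The moment $\int z^l\,d\psi$ vanishes for $l\le N$ and has modulus at most $2\rho^l$ for all $l$. Integrating term by term, and then averaging over the fixed coordinates, gives
$$|c_S|\le15\rho e^{5s}\Big(\sum_{l>N}2\cdot4^{-l}\Big)^s\le15\rho\,(e^54^{-N})^s.$$
There are at most $R^s$ sets of size $s$. Also $2^N\ge2^{18}R\ge1200e^5R$ and $2^N\ge N^2$. Therefore
$$\sum_{|S|>D}|c_S|\le15\rho\sum_{s\ge1}(Re^54^{-N})^s\le30\rho Re^54^{-N}\le\frac{\rho}{40N^2}=\frac\delta{20}.\tag{6}$$

*Step 3: the remaining degree is too low.* Let $\tilde P(b)=\sum_{|S|\le D}c_S\prod_{j\in S}b_j$. By (5) and (6), $\tilde P$ takes values in $[-0.1\delta,1.1\delta]$ on $\{0,1\}^R$, and $\tilde P(e_j)-\tilde P(0)\ge0.3\delta$ for every $j$.

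Set $f(t)=\tilde P(t,\dots,t)$. By multilinearity, $f$ maps $[0,1]$ into the same interval, and
$$f'(0)=\sum_j\big(\tilde P(e_j)-\tilde P(0)\big)\ge0.3\,\delta R.$$
But (S1) gives $f'(0)\le1.2\,\delta D^2<0.14\,\delta R$, a contradiction. ∎

### A.6 Proof of Theorem 2.4

**Upper bound.** Let $\|W\|_{\rm op}\le2$ and $s=Wx$, so that $\|s\|\le2$. Define
$$v=\tfrac16\big(s-e_y+2r^{-1/2}\mathbf 1\big)\in\mathbb R^{r+1}.$$
Then $\|v\|\le(3+2\sqrt2)/6<1$. Some $j\ne y$ has $|s_j|\le2r^{-1/2}$, so $\max_jv_j\ge0$. Consequently,
$$\ell(s,y)=6G(v)+1-2r^{-1/2}-s_y.\tag{7}$$
Both $v$ and $s_y$ are affine in $x$. The loss is therefore within $6E_k(r+1)$ of a polynomial in $x$ of degree at most $k$. Theorem 2.3 and Proposition 2.1 give the bound.

**Lower bound.** We replace $R$ by $\lfloor R\rfloor$, which affects only constants. For a large absolute constant $C_1$, put
$$d'=\lceil C_1k^2\log(3k)\rceil,\qquad\sigma=\min\{\sqrt R,\ 2\sqrt{\log d'}\}\ge1.$$

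*Step 1: the candidate matrices.* Let $\Gamma$ be an $R\times d'$ matrix of independent uniform signs. Call it *good* if $\|\Gamma\|_{\rm op}\le C_0\sqrt{d'}$, with $C_0$ as in (S4).

For good $\Gamma$, let $q_\Gamma$ be a best uniform approximation to
$$\xi\mapsto G\big(\Gamma\xi/(C_0d')\big),\qquad\xi\in\{\pm1\}^{d'},$$
among multilinear polynomials of degree at most $k$. Let $\delta$ be the largest of these approximation errors. Then $\delta\le1$, and $|q_\Gamma|\le2$ on the cube. For all other $\Gamma$, put $q_\Gamma=0$.

We will bound $\delta$ from below by showing that the polynomial
$$p(v)=C_0\sigma\,\mathbb E_\Gamma\,q_\Gamma(\Gamma^\top v/\sigma),$$
which has degree at most $k$, approximates $G$ on $\mathbb B^R$. Fix $v\in\mathbb B^R$ and let $\mu=\Gamma^\top v/\sigma$.

*Step 2: the typical case.* Suppose that $\Gamma$ is good and $\|\mu\|_\infty\le1$. Draw independent signs $\xi_i$ with means $\mu_i$. Then $q_\Gamma(\mu)=\mathbb E_\xi q_\Gamma(\xi)$, so
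$$\Big|q_\Gamma(\mu)-\frac{G(v)}{C_0\sigma}\Big|\le\delta+\frac{\mathbb E_\xi\|\Gamma(\xi-\mu)\|_\infty}{d'}+\frac{\|\Gamma\Gamma^\top v-d'v\|_\infty}{d'}.$$
By (S3), the second term is at most $\sqrt{2\log(2R)/d'}$. Coordinate $j$ of $\Gamma\Gamma^\top v-d'v$ is $\sum_i\sum_{l\ne j}\Gamma_{ji}\Gamma_{li}v_l$. For fixed $j$, the products $\Gamma_{ji}\Gamma_{li}$ are independent uniform signs. So the unconditional expectation of the third term obeys the same bound.

*Step 3: the exceptional cases.* The $\mu_i$ are independent, and
$$\mathbb P(|\mu_i|>1)\le2/d'^2,\qquad\mathbb E(|\mu_i|-1)_+\le2/d'^2.$$
Indeed, both quantities vanish if $\sigma=\sqrt R$. Otherwise the bounds follow from $\mathbb P(|\mu_i|>t)\le2e^{-\sigma^2t^2/2}$.

Multilinear interpolation from the cube gives $|q_\Gamma(\mu)|\le2\Pi$, where $\Pi=\prod_i\max\{1,|\mu_i|\}$. Since $\Pi=1$ when $\|\mu\|_\infty\le1$,
$$\mathbb E\big[\Pi\,\mathbf 1\{\|\mu\|_\infty>1\}\big]=\mathbb E\Pi-1+\mathbb P(\|\mu\|_\infty>1)\le(1+2/d'^2)^{d'}-1+2/d'\le C/d'.$$
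Also, $\Gamma$ fails to be good with probability at most $2e^{-d'}$. Together, these cases contribute at most $C/d'$ to $\mathbb E_\Gamma|q_\Gamma(\mu)-G(v)/(C_0\sigma)|$.

*Step 4: conclusion.* Steps 2 and 3 hold for every $v\in\mathbb B^R$. Hence
$$E_k(R)\le C_0\sigma\delta+C\sqrt{\log(2R)\log(d')/d'},$$
with $C$ independent of $C_1$. Theorem 2.3 implies $E_k(R)\ge c\sqrt{\log(2R)}/k$. Moreover, $k^2\log(d')/d'\to0$ as $C_1\to\infty$, uniformly in $k$. We may thus fix $C_1$ so that the last term is at most $E_k(R)/2$.

Since $\sigma\le C\sqrt\Lambda$ and $\log(2R)\le C\Lambda$, we obtain
$$\delta\ge\frac{E_k(R)}{2C_0\sigma}\ge\frac{cR^{1/4}}{\Lambda^{5/2}k}.$$
Choose a good $\Gamma$ attaining $\delta$. Set $A=\Gamma/(C_0\sqrt{d'})$ and $X=\{\pm1/\sqrt{d'}\}^{d'}$, so that $\|A\|_{\rm op}\le1$. On $X$, every $k$-local function is a multilinear polynomial of degree at most $k$. After padding with zero rows and zero coordinates, Proposition 2.2 applies for all $d\ge d'+1$. ∎

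### A.7 Proof of Theorem 3.1

**Lower bound.** Use the construction of Section A.6 with $R=1$. The matrix $A$ has one nonzero row, so $\|A\|_{\rm F}=\|A\|_{\rm op}\le1$. Here $\sigma=1$ and $\delta\ge c/k$, and Proposition 2.2 applies.

**Upper bound.** By (7) and Proposition 2.1, it suffices to approximate $G(v^0+Ax)$ on $\mathbb B^d$, where $A$ has $r+1$ rows and $\|v^0\|+\|A\|_{\rm F}\le1$. Let $a=\lfloor c_2k/\Lambda^3\rfloor$ for a small absolute constant $c_2\in(0,1)$. As before, we may assume $a\ge1$.

Order the rows by decreasing length, so that $\|A_j\|\le j^{-1/2}$. Replace all rows with $j>a^2$ by zero, which changes the function by at most $1/a$. Among those rows, keep only one with the largest offset $v^0_j$. This leaves $r'\le\min\{r+1,2a^2\}$ rows, and $v=v^0+Ax$ still lies in the unit ball.

Partition the rows into the nonempty groups $J_g=\{j\le r':2^g\le j<2^{g+1}\}$. There are at most $C\Lambda$ groups. Take $u_t$ from Lemma A.1 in dimension $r'$, with the least admissible $m\le C\Lambda$. For each group, take $Q_g$ from Lemma A.2 with $M=|J_g|$ and $\eta=1/(4a^3)$. Its degree parameter satisfies $D_g\le C\Lambda2^{g/2}$. Define
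$$F(x)=\int_0^1\Big[1-\prod_gQ_g\big((u_t(v_j))_{j\in J_g}\big)\Big]dt,\qquad v=v^0+Ax.$$
By Lemma A.2(a), the product over groups is within $(1+\eta)^{r'}-1\le1/a$ of $\prod_j(1-u_t(v_j))$. By (3), $F$ is within $6/a$ of the original function on $\mathbb B^d$.

For $x\in\mathbb B^d$, $|\zeta|\le2$ and $j\in J_g$, inequality (2) gives
$$|u_t(v^0_j+\zeta A_jx)|\le2\exp(6ma2^{-g/2}).$$
By Lemma A.2(b), the factor $Q_g$ at $\zeta x$ has modulus at most
$$(1+4\cdot2^g)^{D_g}\exp(6maD_g2^{-g/2})\le e^{C\Lambda^2a}.$$
Here we used $2^{g/2}\le\sqrt2\,a$ and $g\le C\Lambda$. Multiplying over the groups gives $|F(\zeta x)|\le e^{C\Lambda^3a}\le e^{k/4}$ for small enough $c_2$. Lemma A.3 yields a polynomial of degree at most $k$ with error at most $6/a+1/k\le C\Lambda^3/k$. ∎

### A.8 Proof of Theorem 3.2

**Upper bound.** We construct a local approximation from squared-magnitude sampling, as used by Clarkson et al. (2012). This sampling only defines a function of $x$, and the learner never performs it.

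Given $x$, draw an index $I\in\{0,1,\dots,d\}$ with $\mathbb P(I=i)=x_i^2$ for $i\ge1$ and $\mathbb P(I=0)=1-\|x\|^2$. Set $V_j=W_{jI}/x_I$ if $I\ge1$, and $V_j=0$ otherwise. Then $\mathbb EV_j=(Wx)_j$ and $\mathbb EV_j^2\le4$.

Let $b=\lceil8\log(k(r+1))\rceil$. The claim is trivial if $b>k$. Otherwise, take $b$ blocks of $\lfloor k/b\rfloor$ independent draws. Let $\hat s_j$ be the median of the block means of $V_j$, clipped to $[-2,2]$.

By Chebyshev's inequality, each block mean is within $4/\sqrt{\lfloor k/b\rfloor}$ of $(Wx)_j$ with probability at least $3/4$. Hoeffding's inequality and a union bound then give
$$\mathbb P\big(\|\hat s-Wx\|_\infty>4/\sqrt{\lfloor k/b\rfloor}\big)\le(r+1)e^{-b/8}\le1/k.$$
So $q^{W,y}(x)=\mathbb E\,\ell(\hat s,y)$ is within $C\sqrt{\log(2rk)/k}$ of $\ell(Wx,y)$.

Write this expectation as a sum over sequences of at most $k$ indices, taking a term to be zero when a selected coordinate vanishes. Expand each factor $1-\sum_ix_i^2$. Every resulting term involves at most one coordinate per draw, so $q^{W,y}$ is $k$-local. Proposition 2.1 gives the bound.

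**Lower bound.** Take $f$ from (S5) with $N=\lceil C'_\delta k^{1/(1-\delta)}\rceil$. Choose $C'_\delta$ large enough that no polynomial of degree at most $k$ is within $1/3$ of $f$. By splitting short terms, we may assume that every term has exactly $w$ literals on distinct variables, where $2\le w\le N$. There are at most $(2N)^w\le(2k)^{C_\delta}$ terms.

Encode the input by $\xi\in\{\pm1\}^N$. Encode term $j$ by the vector $a_j\in\{0,\pm1\}^N$ of signs of its literals. Then $\langle a_j,\xi\rangle=w$ if the term is satisfied, and $\langle a_j,\xi\rangle\le w-2$ otherwise. Define
$$x(\xi)=\frac1{\sqrt2}\Big(1,\ \frac{\xi}{\sqrt N}\Big),\qquad A_j=\frac1{\sqrt2}\Big(-\frac{w-2}{\sqrt{wN}},\ \frac{a_j}{\sqrt w}\Big).$$
We have $\|x(\xi)\|=1$, $\|A\|_{\rm row}\le1$ and
$$G(Ax(\xi))=f(\xi)/\sqrt{wN}.$$
A $k$-local function of $x(\xi)$ is a polynomial in $\xi$ of degree at most $k$. Its error is therefore at least $1/(3\sqrt{wN})$.

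For large enough $C_\delta$ we have $d\ge N+2$. After padding with zeros, Proposition 2.2 gives
$$\varepsilon^*_{\rm row}(k,r,d)\ge\frac1{12\sqrt{wN}}\ge c_\delta k^{-1/(2(1-\delta))}\ge c_\delta k^{-1/2-\delta}.\qquad∎$$
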